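# A Short Proof of the High-SNR Efficiency of the Simple Quadratic Detector for Gaussian Signals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian detection of a stationary Gaussian signal in white Gaussian noise is considered, with equal priors. Sung, Tong and Poor stated that, for every bounded signal spectrum, the asymptotic relative efficiency (ARE) of the simple quadratic detector to the optimal detector tends to one as the signal-to-noise ratio (SNR) tends to infinity. An elementary proof is given. A pointwise comparison of Gaussian densities bounds the error probabilities of both detectors in terms of one determinant, at every sample size. No large deviations principle, Toeplitz limit theorem or rate function is needed. The proof gives an explicit rate and extends to unbounded spectral densities. A separate example shows that the convergence need not be monotone.

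**Keywords:** Energy detector, Bayes error, error exponent, asymptotic relative efficiency

## 1. INTRODUCTION

The problem studied here is to decide between

$$
H_0:\ y_i=w_i,\qquad H_1:\ y_i=w_i+\theta s_i,\qquad i=1,\dots,n, \tag{1}
$$

where each hypothesis has prior probability $1/2$. The noise samples $w_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The signal $\{s_i\}$ is a real stationary Gaussian process, independent of the noise, with mean zero, variance one and spectral density $f$. The SNR is $\rho=\theta^2/\sigma^2>0$. After dividing the observations by $\sigma$, we may take $\sigma=1$.

The optimal detector for (1) uses the full covariance matrix of the signal. The *simple quadratic detector*, or energy detector, treats the signal as white and only accumulates $\sum y_i^2$. This makes it attractive when the correlation is unknown or computation is costly. The resulting loss can be measured by the ARE in the sense of Chernoff [2], the ratio of the two error exponents.

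Poor and Chang [3] compared quadratic detectors for weak signals. Sung, Tong and Poor [1] compared them at fixed SNR, and their main result (Proposition 4.1) is that the ARE tends to one as $\rho\to\infty$ whenever $f$ is bounded. Lee and Sung later studied the Bahadur efficiency of energy detection and the best choice of threshold [6, 7]. Closest in method to the present paper is the nonasymptotic work of Burnashev [8]. His Example 1 shows that white signal covariance is least favorable among diagonal covariances subject to a lower bound on the determinant used below.

The argument in [1] is the only earlier one for the high-SNR limit that we know. It computes limiting cumulant generating functions from the Bryc–Dembo large deviations principle [4] and the Toeplitz distribution theorem [5], and then compares these functions as $\rho\to\infty$. The comparison uses $\int\log f=0$. By Jensen's inequality, a unit-variance signal satisfies this identity only if it is white, and for a band-limited signal the integral is $-\infty$.

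Our proof computes neither exponent. We show that both error probabilities lie between $\frac12\det(\mathbf I+\rho\mathbf\Sigma_n)^{-1/2}$ and $(e\tau)^{n/2}$ times that quantity. Here $\mathbf\Sigma_n$ is the signal covariance matrix and $\tau\sim\log\rho$ is the energy threshold. The exponents therefore differ by $O(\log\log\rho)$, while each is of order $\log\rho$. No positive lower bound on $f$ is required.

Proposition 4.1 of [1] uses the words "increases to unity," whereas the abstract, proof and conclusions of that paper concern convergence only. We prove convergence for all bounded spectra, and we show that the statement is false if it is read as also asserting monotonicity.

Section 2 records elementary facts about the covariance matrix, and Section 3 completes the proof. Section 4, on which the proof does not depend, treats examples, unbounded spectra and monotonicity. Section 5 concludes.

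## 2. PRELIMINARIES

Logarithms are natural, and $\langle h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h(\omega)\,d\omega$. The matrix $\mathbf\Sigma_n$ has entries $\mathbb E\{s_ks_l\}=\langle f(\omega)e^{j(k-l)\omega}\rangle$, and $\langle f\rangle=1$.

Let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of $\mathbf\Sigma_n$. Their sum is the trace, $n$. Take orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$ and put $U_i(\omega)=\sum_k u_{ik}e^{jk\omega}$. Then

$$
\lambda_i=\mathbf u_i^T\mathbf\Sigma_n\mathbf u_i=\langle f|U_i|^2\rangle,\qquad \langle|U_i|^2\rangle=1. \tag{2}
$$

In particular, $f\le M$ implies $\lambda_i\le M$. Define

$$
D_n=\frac1n\log\det(\mathbf I+\rho\mathbf\Sigma_n)=\frac1n\sum_{i=1}^n\log(1+\rho\lambda_i).
$$

The function $\lambda\mapsto\log(1+\rho\lambda)$ is concave and the $\lambda_i$ average to one, so

$$
0\le D_n\le\log(1+\rho). \tag{3}
$$

On $[0,M]$ the same function lies above its chord $(\lambda/M)\log(1+M\rho)$. Hence

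$$
D_n\ge\frac1M\log(1+M\rho)\qquad\text{if } f\le M. \tag{4}
$$

## 3. ASYMPTOTIC RELATIVE EFFICIENCY

Let $p_0$ and $p_1$ be the densities of $\mathbf y=(y_1,\dots,y_n)^T$ under the two hypotheses, namely those of $\mathcal N(\mathbf 0,\mathbf I)$ and $\mathcal N(\mathbf 0,\mathbf I+\rho\mathbf\Sigma_n)$. The optimal detector $\delta_o$ decides $H_1$ when $p_1\ge p_0$. The simple quadratic detector $\delta_{sq}$ of [1] is this rule with $\mathbf\Sigma_n$ replaced by $\mathbf I$. It decides $H_1$ when

$$
\|\mathbf y\|^2\ge n\tau,\qquad \tau=\Big(1+\frac1\rho\Big)\log(1+\rho). \tag{5}
$$

From $\rho/(1+\rho)<\log(1+\rho)<\rho$ we have

$$
\max\{1,\log(1+\rho)\}<\tau<1+\log(1+\rho). \tag{6}
$$

Write $P_{e,n}(\delta)$ for the average of the false alarm and miss probabilities of a detector $\delta$.

**Lemma 3.1.** *For every spectral density $f$, every $\rho>0$ and every $n\ge1$,*

$$
e^{-nD_n/2}\ \le\ 2P_{e,n}(\delta_o)\ \le\ 2P_{e,n}(\delta_{sq})\ \le\ (e\tau)^{n/2}e^{-nD_n/2}. \tag{7}
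$$

*Proof:* Since $0\le\mathbf y^T(\mathbf I+\rho\mathbf\Sigma_n)^{-1}\mathbf y\le\|\mathbf y\|^2$, the formula for the Gaussian density gives

$$
e^{-nD_n/2}\,p_0(\mathbf y)\ \le\ p_1(\mathbf y)\ \le\ e^{-nD_n/2}(2\pi)^{-n/2}. \tag{8}
$$

As $D_n\ge0$, it follows that $2P_{e,n}(\delta_o)=\int\min\{p_0,p_1\}\ge e^{-nD_n/2}$. The middle inequality in (7) holds because $\delta_o$ is optimal.

For the last inequality, let $S=\{\|\mathbf y\|^2<n\tau\}$ and let $q$ be the density of $\mathcal N(\mathbf 0,\tau\mathbf I)$. On $S$, (8) gives

$$
\frac{p_1}{q}\le\tau^{n/2}e^{\|\mathbf y\|^2/(2\tau)}e^{-nD_n/2}\le(e\tau)^{n/2}e^{-nD_n/2}.
$$

By (3) and (6), $\tau>1$ and $\tau>D_n$. So outside $S$,

$$
\frac{p_0}{q}=\tau^{n/2}e^{-(1-1/\tau)\|\mathbf y\|^2/2}\le(e\tau)^{n/2}e^{-n\tau/2}\le(e\tau)^{n/2}e^{-nD_n/2}.
$$

Since $2P_{e,n}(\delta_{sq})=\int_Sp_1+\int_{S^c}p_0$ and $\int q=1$, the claim follows. ∎

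Comparison with $q$ is the classical exponential change of measure associated with Cramér and Chernoff [2]. Outside $S$ it gives the usual chi-square tail bound. Inside $S$ it gives the familiar estimate $\mathrm{vol}(S)\le(2\pi e\tau)^{n/2}$.

### 3.1. Error Exponent and ARE

The error exponent and the ARE are

$$
E(\delta)=\liminf_{n\to\infty}-\frac1n\log P_{e,n}(\delta),\qquad
\mathrm{ARE}(\rho)=\frac{E(\delta_{sq})}{E(\delta_o)}.
$$

In [1] the exponent is written as a limit. The lower limit agrees with it whenever it exists, so no existence theorem is needed here.

**Theorem 3.2.** *Suppose that $f\le M$ almost everywhere. Then $\mathrm{ARE}(\rho)\to1$ as $\rho\to\infty$. More precisely, whenever $M\log(e\tau)<\log(1+M\rho)$, which holds for all large $\rho$, both exponents are positive and finite and*

$$
1-\frac{M\log(e\tau)}{\log(1+M\rho)}\ \le\ \mathrm{ARE}(\rho)\ \le\ 1. \tag{9}
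$$

*Proof:* Put $D=\liminf_nD_n$, which is finite by (3). Taking logarithms in (7) gives

$$
D-\log(e\tau)\ \le\ 2E(\delta_{sq})\ \le\ 2E(\delta_o)\ \le\ D. \tag{10}
$$

If $D>\log(e\tau)$, both exponents are therefore positive and $1-\log(e\tau)/D\le\mathrm{ARE}\le1$. Now (4) yields (9). Finally, $\log(e\tau)=O(\log\log\rho)$ by (6), so the left side of (9) tends to one. ∎

## 4. EXAMPLES AND EXTENSIONS

### 4.1. Gauss–Markov, Triangularly Correlated and Band-Limited Signals

The bound (9) depends on the spectrum only through $M$. It applies to the two examples of [1]: the Gauss–Markov correlation $a^{|k|}$, $0\le a<1$, has $M=(1+a)/(1-a)$, and the triangular correlation of integer length $m$ has $M=m$. It also applies, with $M=1/b$, to a spectrum that is flat on a fraction $b$ of the band and zero elsewhere.

### 4.2. Unbounded Spectra

Boundedness was used only in (4). A classical lower bound for Toeplitz determinants can take its place.

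**Proposition 4.1.** *For every spectral density $f$ with $\langle f\rangle=1$, bounded or not, $1-\mathrm{ARE}(\rho)=O(\log\log\rho/\log\rho)$ as $\rho\to\infty$. The implied constant depends on $f$.*

*Proof:* By (2) and Jensen's inequality, $\log(1+\rho\lambda_i)\ge\langle|U_i|^2\log(1+\rho f)\rangle$. The $\mathbf u_i$ form an orthonormal basis, so $\sum_i|U_i(\omega)|^2=n$. Averaging over $i$ gives

$$
D_n\ge\langle\log(1+\rho f)\rangle\ge\mu\log(1+\rho),
$$

where $\mu$ is the fraction of $[-\pi,\pi]$ on which $f\ge1$. Since $\langle f\rangle=1$, we have $\mu>0$. The result follows from (10), whose derivation did not use boundedness. ∎

### 4.3. A Two-Level Spectrum

**Proposition 4.2.** *Let $\varepsilon=e^{-6L}$. Let $f(\omega)=2-\varepsilon$ for $|\omega|\le\pi/2$ and $f(\omega)=\varepsilon$ for $\pi/2<|\omega|\le\pi$. For all sufficiently large $L$,*

$$
\mathrm{ARE}(e^{7L})<\mathrm{ARE}(e^{6L}).
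$$

*Thus the ARE need not be monotone in the SNR, even when $f$ is bounded above and bounded away from zero.*

This example requires exact exponents, so here we use two standard limit theorems.

* **Szegő** [5]. If $0\le f\le M$ and $h$ is continuous on $[0,M]$, then $\frac1n\sum_ih(\lambda_i)\to\langle h(f)\rangle$.
* **Plachky–Steinebach** [9]. Let $X_n$ be real random variables such that $\frac1n\log\mathbb Ee^{tX_n}$ has a finite limit $\Lambda(t)$ for $0\le t<t_1$. Suppose that $\Lambda$ is continuously differentiable and strictly convex on $(0,t_1)$, and that $\Lambda'(t_*)=0$ for some $t_*$ in this interval. Then $\frac1n\log\Pr\{X_n>0\}\to\Lambda(t_*)$.

*Proof:* We first recover the exponent formulas of [1, Section 3.1]. Szegő's theorem gives $D=\langle\log(1+\rho f)\rangle$. Up to null sets, each error event has the form $\{X_n>0\}$. Diagonalize $\mathbf\Sigma_n$, use $\mathbb Ee^{-c\xi^2/2}=(1+c)^{-1/2}$ for $\xi\sim\mathcal N(0,1)$ and $c>-1$, and apply Szegő's theorem. This gives the following limits.

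| Error | $X_n$ | $-2\Lambda(t)$ |
|---|---|---|
| Miss, $\delta_o$ | $\log(p_0/p_1)$ | $g(t):=\langle\log(1+t\rho f)\rangle-tD$, for $t\ge0$ |
| False alarm, $\delta_o$ | $\log(p_1/p_0)$ | $g(1-t)$, for $0\le t<1$ |
| Miss, $\delta_{sq}$ | $(n\tau-\mathbf y^T\mathbf y)/2$ | $\langle\log(1+t(1+\rho f))\rangle-t\tau$, for $t\ge0$ |
| False alarm, $\delta_{sq}$ | $(\mathbf y^T\mathbf y-n\tau)/2$ | $\log(1-t)+t\tau$, for $0\le t<1$ |

All four functions are smooth and strictly concave. Each has an interior maximum, because $g(0)=g(1)=0$ and $1<\tau<1+\rho$. For $A,B>0$ define

$$
G(A,B)=\max_{v\ge0}\Big\{\tfrac12\log(1+Av)+\tfrac12\log(1+Bv)-v\Big\}.
$$

The Plachky–Steinebach theorem, with $v=tD$ or $v=t\tau$, now gives

$$
2E(\delta_o)=G\Big(\frac{\rho(2-\varepsilon)}D,\frac{\rho\varepsilon}D\Big), \tag{11}
$$

$$
2E(\delta_{sq})=\min\Big\{\tau-1-\log\tau,\ G\Big(\frac{1+\rho(2-\varepsilon)}\tau,\frac{1+\rho\varepsilon}\tau\Big)\Big\}. \tag{12}
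$$

Next we claim that

$$
0\le G(A,B)-\tfrac12\log\frac A{2e}\le\frac1A+\frac B2, \tag{13}
$$

$$
0\le G(A,B)-\tfrac12\log\frac{AB}{e^2}\le\frac1{2A}+\frac1{2B}. \tag{14}
$$

The lower bounds follow by taking $v=1/2$ and $v=1$, respectively. For the upper bounds, note that the maximum defining $G$ is attained at some $v\le1$, since the derivative is less than $1/v-1$. Also, $\log x\le x-1$ implies

$$
\log(1+Av)\le\log(A/c)+c/A+cv-1\qquad(c>0).
$$

Taking $c=2$ and using $\log(1+Bv)\le B$ proves (13). Taking $c=1$ for both $A$ and $B$ proves (14).

Now let $L\to\infty$. At $\rho=e^{6L}$ we have $\rho\varepsilon=1$, $D\sim3L$ and $\tau\sim6L$. In both (11) and (12), the first argument of $G$ tends to infinity and the second to zero. By (13), both values of $G$ are asymptotic to $3L$, so the minimum in (12) is its second entry. Moreover,

$$
2E(\delta_o)-2E(\delta_{sq})=\tfrac12\log(\tau/D)+o(1)\to\tfrac12\log2.
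$$

At $\rho=e^{7L}$ we have $\rho\varepsilon=e^L$, $D\sim4L$ and $\tau\sim7L$, and all arguments of $G$ tend to infinity. By (14), both values of $G$ are asymptotic to $4L$, so the minimum is again the second entry. This time

$$
2E(\delta_o)-2E(\delta_{sq})=\log(\tau/D)+o(1)\to\log(7/4).
$$

Consequently

$$
L\big(1-\mathrm{ARE}(e^{6L})\big)\to\frac{\log2}6,\qquad
L\big(1-\mathrm{ARE}(e^{7L})\big)\to\frac{\log(7/4)}4.
$$

The second limit is the larger, because $(7/4)^3>2^2$. ∎

## 5. CONCLUSIONS

For a stationary Gaussian signal in white Gaussian noise, one determinant controls the Bayes errors of both the optimal and the simple quadratic detector at every sample size. Together with concavity of the logarithm, this proves the high-SNR limit of Sung, Tong and Poor for every bounded spectrum, with $1-\mathrm{ARE}=O(\log\log\mathrm{SNR}/\log\mathrm{SNR})$. The same conclusion holds for unbounded spectral densities. A two-level spectrum shows that the ARE can nevertheless decrease from one SNR to a higher one.
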